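\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{times}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\def\Spd{\mathbb{S}^{d-1}}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\eps{\varepsilon}
\def\vphi{\varphi}
\def\cA{\mathcal A}
\def\cP{\mathcal P}
\def\cL{\mathcal L}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\Ent{\mathrm{Ent}}
\def\Law{\mathrm{Law}}
\def\ov{\mathrm{ov}}
\def\tr{\mathrm{tr}}
\newcommand\inner[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The threshold for percolation of geometric information\\ in high dimension}
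\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eldan, Mikulincer and Pieters asked when positions on a sphere can be inferred from a sparse geometric random graph, and when the root of a spherical branching random walk can be inferred from its leaves. We find the threshold of both problems in high dimension, for a general kernel. Let $q$ be the mean degree, or the number of children, and let $\tau$ be the inner product of the two endpoints of an edge. Uniformly over kernels, as soon as the dimension is much larger than $q$, both transitions occur at
$$q\,\EE[\tau^2]=1+o(1).$$
The Kesten--Stigum bound is $q\,(\EE\tau)^2=1$, so it is asymptotically sharp exactly when $\tau$ is concentrated. Above the threshold we obtain an accuracy that depends neither on the dimension nor on the kernel. The proof shows that the unobserved lengths of the edges have too little entropy to affect the threshold. The matching lower bound comes from an entropy contraction inequality that holds for every rotation-invariant kernel.
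\end{abstract}

\section{Introduction}

A sparse network may or may not reveal the hidden attributes of its vertices. For the stochastic block model, in which the attribute is one of finitely many communities, the boundary between these two cases has been studied in depth, together with a companion problem of broadcasting on a tree. With two symmetric communities the boundary is the Kesten--Stigum (KS) bound, which involves one eigenvalue of the model. With many communities the KS bound can be beaten, and explicit thresholds are rare.

Eldan, Mikulincer and Pieters \cite{EMP} proposed to develop the same theory when the attribute is a point on a sphere and the connection probability is an arbitrary function of the distance. They gave sufficient conditions for recovery in the graph, and for flow and absence of flow of information on the tree. For a general kernel these conditions are far apart, and they do not indicate which feature of the kernel determines the answer. We show that in high dimension this feature is the mean squared inner product along an edge.

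\subsection{Recovering geometry from a sparse graph}

Throughout, $d\geq3$ and $\sigma$ is the uniform probability measure on $\Spd$. A \emph{kernel} is a function $\vphi(x,y)=f(\inner xy)$ with $\int\vphi(x,y)\,d\sigma(y)=1$, where $f:[-1,1]\to\RR_+$ is bounded, Borel and almost everywhere continuous. This includes hard thresholds. We assume no monotonicity and nothing about the spectrum of the operator $A_\vphi h(x)=\int\vphi(x,y)h(y)\,d\sigma(y)$.

Let $(X,Y)$ have density $\vphi$ with respect to $\sigma\otimes\sigma$, and put $\tau=\inner XY$. Define
$$\lambda=\EE[\tau],\qquad \kappa=\EE[\tau^2],\qquad \bar\kappa=\kappa+\frac{1-\kappa}{d-1}.$$
The number $\lambda$ is the eigenvalue of $A_\vphi$ on linear functions, and the KS bound of \cite{EMP} is $q\lambda^2>1$.

Fix $q>0$ and draw $X_1,\dots,X_n$ independently from $\sigma$. The graph $G$ on $[n]$ contains each pair $uv$ independently with probability $\frac qn\vphi(X_u,X_v)$. The parameters $d,q,\vphi$ are known, and they stay fixed as $n\to\infty$.

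\begin{definition}
The model is \emph{weakly reconstructible} if $\liminf_n\Delta_n>0$, where
$$\Delta_n=\EE\,\TV\big(\Law(X_1,X_2\,|\,G),\ \sigma\otimes\sigma\big).$$
The \emph{overlap} of a partition $\cP$ of $[n]$ is
$$\ov(\cP)=\frac1n\sum_{V\in\cP}\frac1{|V|}\sum_{u,v\in V}\inner{X_u}{X_v}^2.$$
\end{definition}

By rotation invariance, $\Delta_n$ is also the expected distance between the posterior and the prior law of the Gram entry $\inner{X_1}{X_2}$. The overlap measures how well the classes of $\cP$ are localized on the sphere. If the position of one random vertex of each class is revealed and used as an estimate $\hat X_u$ for its whole class, then the mean of $\inner{\hat X_u}{X_u}^2$ is $\ov(\cP)$. Blind guessing gives $1/d$. The square is needed because an even kernel does not distinguish $X_u$ from $-X_u$.

\begin{theorem}\label{thm:graph}
There is a universal constant $C$ such that the following hold for every $d\geq3$, every kernel $\vphi$, every $q>0$ and every $\eps\in(0,1]$.
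\begin{enumerate}[label=(\roman*)]
\item If $q\bar\kappa<1$, then $\Delta_n\to0$. Moreover, every partition computed from $G$ with a bounded number of classes has overlap tending to $1/d$ in probability.
\item If $q\kappa\geq1+\eps$ and $d\kappa\geq C\eps^{-3}\log(2/\eps)$, then the model is weakly reconstructible.
\item If $q\kappa\geq1+\eps$, then from $G$ one can construct a partition, with a number of classes bounded independently of $n$, whose overlap is at least $c(q,\eps)>0$ with probability tending to one. The constant $c(q,\eps)$ does not depend on $d$ or $\vphi$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $d\geq Cq\,\eps^{-3}\log(2/\eps)$ with $q\geq 1$. Then (i) applies whenever $q\kappa\leq1-\eps$, and (ii) applies whenever $q\kappa\geq1+\eps$. So the threshold is $q\kappa=1+o(1)$ throughout the range $q=o(d)$. Some such restriction is necessary: the constant kernel has $\kappa=1/d$ and carries no information for any $q$.
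\end{remark}

Since $\kappa=\lambda^2+\mathrm{Var}(\tau)$, the threshold agrees asymptotically with the KS bound if and only if $\mathrm{Var}(\tau)=o(\kappa)$.

\begin{example}\label{ex}
Fix $a\in(0,1)$ and $p\in(0,1]$, and mix a hard threshold with uniformly random edges:
$$\vphi(x,y)=1-p+p\,\frac{\mathbf 1\{\inner xy\geq a\}}{\sigma\{z:\inner xz\geq a\}}.$$
As $d\to\infty$, $\tau$ converges in law to $a$ times a Bernoulli$(p)$ variable. The KS bound asks for $q>1/(p^2a^2)$, and the true threshold tends to $1/(pa^2)$. Thus the KS bound is asymptotically sharp for the pure hard threshold. Even among monotone kernels, it can be wrong by an arbitrarily large factor.
\end{example}

\subsection{Flow of geometric information on trees}

Let $T$ be a tree with root $r$ and levels $T_k$. The root has position $X_r\sim\sigma$. Given the position of a vertex $v$, its children have independent positions with law $\vphi(X_v,\cdot)\,d\sigma$. We call this the \emph{broadcast process}. Let $\mu_k$ be the law of $X_r$ given $T$ and $(X_v)_{v\in T_k}$. Following \cite{EMP}, the information flow is \emph{positive} if $\lim_k\EE\,\TV(\mu_k,\sigma)>0$, and \emph{zero} otherwise.

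\begin{theorem}\label{thm:tree}
Let $T$ be the $q$-ary tree, or the Galton--Watson tree with Poisson$(q)$ offspring. With constants as in Theorem \ref{thm:graph}, the following hold for every $d\geq3$, every kernel and every $\eps\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $q\bar\kappa<1$, the information flow is zero. This also holds for every tree with $|T_k|\leq\lceil q^k\rceil$.
\item If $q\kappa\geq1+\eps$ and $d\kappa\geq C\eps^{-3}\log(2/\eps)$, the information flow is positive.
\item If $q\kappa\geq1+\eps$, then for every $k$ there is a randomized estimator $\hat X\in\Spd$, based on $T$ and $(X_v)_{v\in T_k}$, with $\EE\inner{\hat X}{X_r}^2\geq c(q,\eps)$.
\end{enumerate}
\end{theorem}

Choosing $\eps$ as small as parts (ii) allow gives the following.

\begin{corollary}
Let $q_c$ be the infimum of the values of $q$ for which the graph is weakly reconstructible, or the infimum of those for which the Poisson tree has positive flow. There is a universal $C'$ such that, in both cases, every kernel with $d\kappa\geq C'$ satisfies
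$$1-\frac2{d\kappa}\ \leq\ q_c\,\kappa\ \leq\ 1+C'\left(\frac{\log(d\kappa)}{d\kappa}\right)^{1/3}.$$
\end{corollary}

\paragraph{Method.} The upper bound on the threshold has three steps.
\begin{enumerate}
\item Suppose that we are given some advice: the approximate length of each edge, and a weak hint about each position. A weighted local average then estimates the positions whenever $q\kappa>1$. These estimates predict a new edge with a gain of order $d\kappa$ in log-likelihood.
\item The advice carries only a bounded amount of information per edge, whatever the dimension. By the chain rule, at some stage in the growth of the graph it accounts for only a bounded part of the gain. The rest of the gain must come from the graph itself.
\item Information in the graph has to pass through tree-like neighborhoods, so it flows on the tree as well.
\end{enumerate}
In particular, we prove the result on trees by way of finite graphs. A direct count on the tree would be dominated by the last levels.

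\paragraph{Related work.} In \cite{EMP}, zero flow is proved for a class of monotone kernels when the growth rate $q$ is slightly above $1$, and for the Gaussian kernel on the circle when $q\lambda<1$. Gu and Polyanskiy \cite{GP} showed that the KS bound is exact for the latter kernel. They bound the flow by an entropy contraction coefficient, refining \cite{EKPS}, and we use the same recursion in Section \ref{sec:lower}. Our contribution there is the estimate of this coefficient for all kernels. It is a spherical relative of Stam's inequality \cite{Stam}, proved by the heat flow method of \cite{CLL}. The passage from graphs to trees, raised as a question in \cite{EMP}, is carried out here along the lines of \cite{MNS}.

For sparse graphons, Abbe, Li and Sly \cite{ALS} give an efficient algorithm that learns the spectrum above the KS bound. Spherical graphs whose dimension grows with $n$ are studied in \cite{MWX,FZ}, among many other works.

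The closest precedent for our threshold is Mossel's theorem \cite{Mossel} that the Potts channel with very many states has threshold $q\lambda=1$ on the $q$-ary tree. See \cite{Lee} for Galton--Watson trees and \cite{Sly} for a fixed number of states. This corresponds to $a\to1$ in Example \ref{ex}. The proofs in \cite{Mossel,Lee} rest on exact repetitions of a state, which do not occur on the sphere. For block models, recovery below the KS bound goes back to \cite{AS,BMNN}. With a growing number of communities, \cite{CMSW} places the threshold between $q\lambda=1$ and $q\lambda=14$.

When the strengths of the edges are \emph{observed}, their second moment is known to replace $\lambda^2$ in the KS bound \cite{EKPS,HLM}, and Step 1 is a version of this fact. The point of our theorems is that they need not be observed. Adding up information one observation at a time is familiar from area theorems \cite{MMU} and from the cavity method \cite{CKPZ}.

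\paragraph{What remains open.} We do not locate the threshold when $d\kappa$ stays bounded. Our estimators sample from a posterior and are not claimed to be efficient. Parts (iii) recover positions up to sign. We expect that the sign can also be recovered for monotone kernels, but we do not prove this.

\section{The upper bound: Proof of parts (ii) and (iii)}\label{sec:upper}

In this section $q\kappa\geq1+\eps$, so in particular $q>1$. Asymptotic notation refers to $n\to\infty$, and unless stated otherwise its constants may depend on $d,q,\eps,\vphi$. Entropy and mutual information are denoted by $\mathrm H$ and $\mathrm I$, with natural logarithms.

\subsection{Two sequential random graphs}

We build a graph on $[n]$ one edge at a time, in one of two ways.
\begin{itemize}
\item In the \emph{Poisson model}, $m=qn/2$. The admissible edges are the pairs of distinct vertices that are not yet joined.
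\item In the \emph{regular model}, $q$ is an integer, each vertex has $q+1$ half-edges, and $m=(q+1)n/2$. The admissible edges are the pairs of distinct unused half-edges.
\end{itemize}
Write $G_j=(e_1,\dots,e_j)$ for the sequence of the first $j$ edges, and $Q_j$ for the uniform law on the edges admissible after $G_j$. Let $X=(X_1,\dots,X_n)$ consist of independent uniform positions. Write $\vphi_e$ for the value of $\vphi$ at the positions of the endpoints of $e$, and put $Z_j=\sum_eQ_j(e)\vphi_e$. Given $X$ and $G_j$, the edge $e_{j+1}$ has law $Q_j(e)\vphi_e/Z_j$ if $Z_j\geq\frac12$, and law $Q_j$ otherwise. In either case its density with respect to $Q_j$ is at most $2\|\vphi\|_\infty$. We stop after $m_1=\lceil(1-\eps/8)m\rceil$ steps.

Let $\pi_j$ be the uniform law on $[n]$ in the Poisson model, and the law of the vertex carrying a uniform unused half-edge in the regular model. The endpoints of a sample from $Q_j$, in random order, have a law within $O(1/n)$ of $\pi_j\otimes\pi_j$. Set
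$$\eta_j=\sup_{x\in\Spd}\Big|\sum_v\pi_j(v)\vphi(x,X_v)-1\Big|,$$
so that $|Z_j-1|\leq\eta_j+O(1/n)$.

\begin{lemma}\label{lem:equi}
In both models, $\max_{j\leq m_1}\eta_j\to0$ in probability.
\end{lemma}
\begin{proof}
If probability measures $\nu_n$ converge weakly to $\sigma$, then $\int\vphi(x,\cdot)\,d\nu_n\to1$ uniformly in $x$. Indeed, if $x_n\to x$, choose rotations $O_n\to\mathrm{Id}$ with $O_nx_n=x$. The images of $\nu_n$ under $O_n$ still converge to $\sigma$, and $\vphi(x,\cdot)$ is bounded and $\sigma$-a.e.\ continuous. It therefore suffices to show that $\sum_v\pi_j(v)\delta_{X_v}\to\sigma$ weakly in probability, uniformly in $j$. In the Poisson model this is the law of large numbers.

For the regular model, match each pair $e$ of unused half-edges at rate $\vphi_e/n$ in continuous time. Let $\nu_t$ put mass $1/n$ at the position of each half-edge unused at time $t$. For continuous $\psi$,
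$$\int\psi\,d\nu_t=\int\psi\,d\nu_0-\int_0^t\!\!\iint\psi(x)\vphi(x,y)\,d\nu_s(x)\,d\nu_s(y)\,ds+O(t/n)+N_t,$$
where $N_t$ is a martingale with variance $O(1/n)$. So the processes $(\nu_t)$ are tight, and their limit points are continuous paths with $\nu_t\leq\nu_0=(q+1)\sigma$. Since $\vphi$ is a.e.\ continuous, the limit points solve the equation without its last two terms. By Gronwall's inequality in total variation there is only one such solution, namely
$$\nu_t=\frac{q+1}{1+(q+1)t}\,\sigma.$$
Hence $\nu_t$ converges to it in probability, uniformly on bounded intervals. In particular $m_1$ edges are formed within a bounded time, with high probability. The jump chain is the regular model up to the first step with $Z_j<\frac12$. By the convergence just proved, with high probability there is no such step.
\end{proof}

For $j=j(n)<m_1$, the letters $(u,v)$ will denote the randomly ordered endpoints of a sample from $Q_j$, conditionally independent of everything else given $G_j$. Lemma \ref{lem:equi} implies
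\begin{equation}\label{eq:tilt}
\EE\,F(e_{j+1})=\EE\big[\vphi(X_u,X_v)F(u,v)\big]+o(1).
\end{equation}
Here $F$ is any uniformly bounded symmetric function of the two endpoints. It may depend on $X$, on $G_j$, and on further variables that are conditionally independent of $e_{j+1}$ given $(X,G_j)$.

For $s\in[0,1]$, let $T^s$ be the Galton--Watson tree with offspring law Poisson$(sq)$ in the Poisson model and Binomial$(q,s)$ in the regular model. It is the cluster of the root when each edge of $T$ is kept with probability $s$. So any observation of level $k$ of $T^s$ can be simulated from level $k$ of $T$.

Fix $k\geq1$. Let $H^\circ$ be the set of vertices at distance less than $k$ from $\{u,v\}$ in $G_j$. Let $H$ be the graph, rooted at $u$ and $v$, formed by the edges of $G_j$ that touch $H^\circ$. If the analogous neighborhood of a single vertex $w$ is a tree, let $\mu^w$ be the posterior law of its root in the broadcast process, given the positions at depth $k$. Otherwise put $\mu^w=\sigma$.

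\begin{lemma}\label{lem:local}
Suppose that $j/m\to s$.
\begin{enumerate}[label=(\alph*)]
\item The rooted graph $H$, with the positions of its vertices, converges in total variation to two independent copies of the broadcast process on $T^s$ up to depth $k$.
\item The distance in total variation between $\mu^u\otimes\mu^v$ and the law of $(X_u,X_v)$ given $G_j,u,v$ and $(X_w)_{w\notin H^\circ}$ tends to zero in probability.
\end{enumerate}
Both statements also hold, for any $q>0$, for the graph $G$ with $(u,v)=(1,2)$ and the Poisson$(q)$ tree.
\end{lemma}
\begin{proof}
Choose $\eta=\eta(n)\to0$ with $\eta\geq n^{-1/2}$, such that $\mathcal G=\{\max_i\eta_i\leq\eta\}$ has probability $1-o(1)$. The size of $H$ is bounded in the regular model. In the Poisson model a given path with $i$ edges is present with probability $O(n^{-i})$, so $H$ has bounded expected size. We may therefore restrict attention to graphs $H$ of size at most a constant $R$, and let $R\to\infty$ at the end.

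Consider a bounded set of unused half-edges in the regular model, or a bounded set of vertices of bounded degree in the Poisson model. Let $E$ be the set of admissible edges that touch it. If $\eta_i\leq2\eta$, then by the definition of $\eta_i$,
\begin{equation}\label{eq:mass}
Q_i(E)=O(1/n),\qquad\sum_{e\in E}Q_i(e)\vphi_e=Q_i(E)+O(\eta/n).
\end{equation}

For (a), fix a possible value $H_0$ of $H$. We include in it the names of its vertices and half-edges, the sampled pair, and the steps at which its edges were added. The event $\{H=H_0\}$ imposes one condition at each step. At no more than $R$ steps, a prescribed edge $e$ is chosen. At every other step, the chosen edge avoids a prescribed bounded set of vertices or half-edges.

Let $\PP_0$ refer to the kernel $\vphi\equiv1$. Under $\PP_0$, the probability of meeting the $i$-th condition, given a history that meets the earlier ones, is a number $p_i$ determined by $H_0$. Under $\PP$, given $X$ and such a history with $\eta_{i-1}\leq\eta$, it is $p_i\vphi_e(1+O(\eta))$ at a step of the first kind. By \eqref{eq:mass} it is $p_i(1+O(\eta/n))$ at a step of the second kind. Multiplying over the $O(n)$ steps,
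$$\PP(H=H_0,\ \mathcal G\,|\,X)\leq(1+o(1))\,\PP_0(H=H_0)\prod_{e\in H_0}\vphi_e.$$
Under $\PP_0$ the graph is an Erd\H os--R\'enyi graph or a partial configuration model. The usual exploration shows that $H$ then converges in law to two independent copies of $T^s$ up to depth $k$. On a forest, $\prod_e\vphi_e$ is the density of the broadcast process. Thus, outside a set of vanishing mass, the law in (a) is at most $1+o(1)$ times the claimed limit. Both are probability measures, so (a) follows.

For (b), work on $\mathcal G$. Changing the positions in $H^\circ$ changes each $\eta_i$ by $O(1/n)$. So for all values of these positions we have $\eta_i\leq2\eta$ and $Z_i\geq\frac12$, and their conditional density is proportional to
$$\prod_{e\in H}\vphi_e\ \prod_{i<j}Z_i^{-1}.$$
By \eqref{eq:mass}, each $Z_i$ varies by $O(\eta/n)$ as these positions vary. The second product is therefore constant up to a factor $1+O(\eta)$. When $H$ consists of two disjoint trees, the first product gives $(X_u,X_v)$ the law $\mu^u\otimes\mu^v$.

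In the graph $G$, the non-edges touching $H^\circ$ contribute the factor $\prod(1-q\vphi_e/n)$ to the likelihood. With high probability this is $e^{-q|H^\circ|}(1+o(1))$, uniformly over the positions in $H^\circ$. Both arguments go through with this estimate in place of \eqref{eq:mass}.
\end{proof}

By (a), (b) and the convexity of total variation, for every $k$,
\begin{equation}\label{eq:reduction}
\limsup_n\ \EE\,\TV\big(\Law(X_u,X_v\,|\,G_j,u,v),\ \sigma\otimes\sigma\big)\leq2\,\EE\,\TV(\mu_k,\sigma),
\end{equation}
where $\mu_k$ is computed on $T^s$. The same bound holds for $\limsup_n\Delta_n$, with the Poisson$(q)$ tree.

\begin{lemma}\label{lem:sim}
List the edges of $G$ in uniformly random order. The joint law of $X$ and the first $m_1$ edges is within $o(1)$ in total variation of the Poisson model.
\end{lemma}
\begin{proof}
Give each edge of $G$ an independent uniform arrival time in $[0,q]$. Given $X$, the pairs $e$ are independent, and each arrives with constant density $\vphi_e/n$ on $[0,q]$ or not at all. Compare this with an exponential clock of rate $\vphi_e/n$, observed until time $q$. The squared Hellinger distance is $O(n^{-3})$ for each pair, hence $O(1/n)$ in total. With exponential clocks, each new edge is chosen among the absent pairs with probability proportional to $\vphi_e$. With high probability at least $m_1$ edges arrive and all $Z_j$ are at least $\frac12$.
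\end{proof}

\subsection{Guessing the lengths of the edges}

Let $h=\sqrt{\eps\kappa/2}$, and let $\bar\tau$ be $\tau$ rounded to the nearest multiple of $h$. Put $\theta(\bar\tau)=\EE[\tau\,|\,\bar\tau]$, with $\theta=0$ at values of probability zero. Then
\begin{equation}\label{eq:theta}
\kappa':=\EE[\theta(\bar\tau)^2]\geq\kappa-h^2/4=(1-\eps/8)\kappa.
\end{equation}
An integer-valued variable with mean absolute value $a$ has entropy at most $1+\log(2+2a)$, by comparison with a geometric law. Since $\EE|\bar\tau/h|\leq\sqrt{2/\eps}+\frac12$,
\begin{equation}\label{eq:entropy}
\mathrm H(\bar\tau)\leq3+\log(1/\eps).
\end{equation}
This bound does not involve the dimension or the kernel.

For an edge $e$, let $\bar\tau_e$ be the rounded inner product of the positions of its endpoints. For each vertex $w$, draw a \emph{hint} $S_w\in\Spd$ with density $1+\inner{X_w}{\cdot}$, independently of everything else given $X_w$. Then $\EE[S_w|X_w]=X_w/d$ and $\mathrm I(X_w;S_w)\leq\log2$. The \emph{advice} at step $j$ is
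$$\cA_j=(S_1,\dots,S_n,\ \bar\tau_{e_1},\dots,\bar\tau_{e_j}).$$
We first show that at some step the advice says little about the next edge.

\begin{lemma}\label{lem:cheap}
Let $K=8\eps^{-1}(5+\log(1/\eps))$. For all large $n$ there is $j$ with $(1-\eps/4)m\leq j<m_1$ and
$$\mathrm I(e_{j+1};\cA_j\,|\,G_j)\leq K.$$
\end{lemma}
\begin{proof}
By \eqref{eq:tilt} and Lemma \ref{lem:local}(a), applied along arbitrary sequences of steps, the law of $\bar\tau_{e_i}$ converges to that of $\bar\tau$ uniformly in $i\leq m_1$. These laws live on a fixed finite set, so their entropies converge too. Since $\cA_j$ is a function of $\cA_{m_1}$, the chain rule gives
\begin{align*}
\sum_{j<m_1}\mathrm I(e_{j+1};\cA_j\,|\,G_j)&\leq\sum_{j<m_1}\mathrm I(e_{j+1};\cA_{m_1}\,|\,G_j)=\mathrm I(G_{m_1};\cA_{m_1})\\
&\leq\mathrm I(X;S_1,\dots,S_n)+\sum_{i\leq m_1}\mathrm H(\bar\tau_{e_i})\leq n\log2+m\big(\mathrm H(\bar\tau)+o(1)\big).
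\end{align*}
We have $n\leq2m$, and the stated range contains at least $\eps m/8-1$ values of $j$. The claim follows from \eqref{eq:entropy}.
\end{proof}

From now on $j$ is this step. We may assume that $j/m\to s\in[1-\eps/4,1)$: every subsequence has a further subsequence with this property, and none of the bounds below depends on $s$. We next show that, with the advice, the next edge can be predicted well.

\begin{lemma}\label{lem:linear}
There are unit vectors $Y_1,\dots,Y_n$, which are functions of $(G_j,\cA_j)$, with the following properties. Write $W_e$ for the inner product of these vectors at the two endpoints of $e$.
\begin{enumerate}[label=(\alph*)]
\item $\inner{Y_u}{Y_v}$ converges in law to a coordinate of a uniform point of $\Spd$.
\item $\EE[W_{e_{j+1}}^2]\geq\kappa\eps^2/36-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=sq\kappa'$. By \eqref{eq:theta}, $\beta\geq(1-3\eps/8)(1+\eps)\geq1+\eps/4$. Choose $k$ with $(1+\eps/4)^k\geq d^2$. On the tree $T^s$, equipped with hints and rounded inner products, define
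$$z=d\sum_{w\in T^s_k}\Big(\prod_{e\in[r,w]}\theta(\bar\tau_e)\Big)S_w,$$
where $[r,w]$ is the path from the root to $w$. Put $Y=z/|z|$, or $Y=S_r$ if $z=0$.

The variables $\bar\tau_e$ are independent copies of $\bar\tau$. Given all of them and the position of a parent, the mean position of its child along $e$ is $\theta(\bar\tau_e)$ times that of the parent. Hence $\EE\inner z{X_r}=\beta^k$.

The diagonal terms of $\EE|z|^2$ sum to $d^2\beta^k$. An ordered pair $w\neq w'$ whose last common ancestor has depth $i$ contributes $(\kappa')^{i+2(k-i)}$. The expected number of such pairs is at most $(sq)^{i+2(k-i)}$, because the second factorial moment of the offspring law is at most $(sq)^2$. Therefore
$$\EE|z|^2\leq d^2\beta^k+\sum_{i<k}\beta^{2k-i}\leq\beta^{2k}\Big(1+\frac\beta{\beta-1}\Big)\leq\frac6\eps\,\beta^{2k}.$$
By Cauchy--Schwarz, $a=\inner Y{X_r}$ satisfies $\EE a^2\geq(\EE\inner z{X_r})^2/\EE|z|^2\geq\eps/6$.

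Define $Y_w$ by applying this rule to the depth-$k$ neighborhood of $w$ in $G_j$, with $Y_w=S_w$ if the neighborhood is not a tree. The rule commutes with orthogonal transformations, so on the tree $Y$ is uniform. Thus (a) follows from Lemma \ref{lem:local}(a).

By \eqref{eq:tilt}, the limit in (b) is computed on two trees whose roots $(X_u,X_v)$ have density $\vphi$, and which are independent given their roots. By the same symmetry, the variables $a_u,a_v$ are independent of each other and of the roots. Moreover, given these four variables, $Y_u$ and $Y_v$ are independent with means $a_uX_u$ and $a_vX_v$. Jensen's inequality shows that the limit is at least
$$\EE\big[(a_ua_v\inner{X_u}{X_v})^2\big]=\kappa\,(\EE a^2)^2\geq\kappa\eps^2/36.\qedhere$$
\end{proof}

\subsection{Positive information}

\begin{proof}[Proof of Theorems \ref{thm:graph}(ii) and \ref{thm:tree}(ii)]
Apply the variational inequality $\KL(P\|Q)\geq\EE_PF-\log\EE_Qe^F$ conditionally on $(G_j,\cA_j)$, with $F(e)=dW_e^2/4$. Taking expectations and using Jensen's inequality,
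$$\EE\,\KL\big(\Law(e_{j+1}|G_j,\cA_j)\,\big\|\,Q_j\big)\geq\frac d4\,\EE[W_{e_{j+1}}^2]-\log\EE\,e^{d\inner{Y_u}{Y_v}^2/4}.$$
The even moments of $\sqrt d$ times a coordinate of a uniform point are at most those of a standard Gaussian. So by Lemma \ref{lem:linear}, the right side is at least $d\kappa\eps^2/144-\frac12\log2-o(1)$. The left side equals
$$\mathrm I(e_{j+1};\cA_j\,|\,G_j)+\EE\,\KL\big(\Law(e_{j+1}|G_j)\,\big\|\,Q_j\big).$$
For a large universal $C$, our assumption gives $d\kappa\eps^2/144\geq K+2$. Lemma \ref{lem:cheap} then shows that, for large $n$,
$$\EE\,\KL\big(\Law(e_{j+1}|G_j)\,\big\|\,Q_j\big)\geq1.$$

Let $\gamma$ be the density of $\Law(e_{j+1}|G_j)$ with respect to $Q_j$, evaluated at the sampled pair. Since $\gamma\leq2\|\vphi\|_\infty$,
$$1\leq\EE[\gamma\log\gamma]\leq\EE(\gamma-1)^2\leq2\|\vphi\|_\infty\,\EE|\gamma-1|.$$
By Lemma \ref{lem:equi}, $\gamma-\EE[\vphi(X_u,X_v)\,|\,G_j,u,v]\to0$ in $L^1$. As $\int\vphi\,d(\sigma\otimes\sigma)=1$, it follows that
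$$\EE\,\TV\big(\Law(X_u,X_v\,|\,G_j,u,v),\ \sigma\otimes\sigma\big)\geq\frac1{2\|\vphi\|_\infty^2}-o(1).$$
In the Poisson model, Lemma \ref{lem:sim} turns this into the same lower bound for $\Delta_n$. In either model, \eqref{eq:reduction} gives $\EE\,\TV(\mu_k,\sigma)\geq1/(4\|\vphi\|_\infty^2)$ for every $k$, on $T^s$ and hence on $T$.
\end{proof}

\subsection{Dimension-free accuracy on the tree}

To obtain constants that do not depend on $d$ or $\vphi$, we run the estimator of Lemma \ref{lem:linear} on guessed advice.

\begin{lemma}\label{lem:embed}
There is $c_0=c_0(q,\eps)\in(0,1)$ such that, if $d\geq1/c_0$, there are unit vectors $Y'_1,\dots,Y'_n$, which are functions of $G_j$ and of independent randomness, with
$$\EE\big[(\vphi(X_u,X_v)-1)\inner{Y'_u}{Y'_v}^2\big]\geq4c_0-o(1).$$
\end{lemma}
\begin{proof}
Sample $\cA'$ from the law of $\cA_j$ given $G_j$. Define $Y'$ and $W'$ from $(G_j,\cA')$ by the rule of Lemma \ref{lem:linear}. The relative entropy of the law of $(G_j,\cA_j,e_{j+1})$ with respect to that of $(G_j,\cA',e_{j+1})$ is $\mathrm I(e_{j+1};\cA_j|G_j)\leq K$.

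Put $p=\eps^2/(80q)$. Since $\kappa\geq1/q$, for large $n$ we have $\EE[W_{e_{j+1}}^2]\geq2p$, and so $\PP(W_{e_{j+1}}^2\geq p)\geq p$. Let $p'$ be the probability of the same event for $W'$. Data processing gives $K\geq p\log(1/p')-\log2$. Hence
$$\EE[(W'_{e_{j+1}})^2]\geq p\,e^{-(K+1)/p}=:5c_0.$$
By \eqref{eq:tilt}, the left side is $\EE[\vphi(X_u,X_v)\inner{Y'_u}{Y'_v}^2]+o(1)$. Finally, $(G_j,\cA',u,v)$ has the same law as $(G_j,\cA_j,u,v)$, so $\EE\inner{Y'_u}{Y'_v}^2\to1/d\leq c_0$.
\end{proof}

The vectors $Y'_w$ predict edges, but they might be related to the true positions in a nonlinear way. We deal with this by using rotation invariance, through some standard facts on spherical harmonics \cite{AH}.

Let $\Psi:\Spd\to\RR^D$ list an orthonormal basis of the harmonics of degrees $1,\dots,L$. Let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues of $A_\vphi$. Then $\|\Lambda\|_{op}\leq1$, and
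$$\vphi_L(x,y):=\inner{\Psi(x)}{\Lambda\Psi(y)}$$
converges to $\vphi-1$ in $L^2(\sigma\otimes\sigma)$ as $L\to\infty$. For $O\in\mathcal O(d)$ we have $\Psi(Ox)=\rho(O)\Psi(x)$, where $\rho(O)$ is orthogonal and commutes with $\Lambda$. For a $D\times D$ matrix $\Gamma$, let $\omega_\ell(\Gamma)$ be the average of its diagonal entries of degree $\ell$. By Schur's lemma,
\begin{equation}\label{eq:schur}
\int\rho(O)\,\Gamma\,\rho(O)^T\,dO=\bigoplus_{\ell=1}^L\omega_\ell(\Gamma)\,\mathrm{Id},
\end{equation}
where $dO$ is the Haar probability measure.

\begin{lemma}\label{lem:harm}
If $x,x'$ are random points of $\Spd$ and $\Gamma=\EE[\Psi(x)\Psi(x')^T]$, then
$$\EE\inner x{x'}^2\geq\max_\ell\omega_\ell(\Gamma)^2-\frac1{d-1}.$$
\end{lemma}
\begin{proof}
By the addition formula, $\omega_\ell(\Gamma)=\EE P_\ell(\inner x{x'})$, where $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. Laplace's representation states that $P_\ell(t)=\EE(t+i\sqrt{1-t^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The number in parentheses has modulus at most $1$, and $\EE\xi^2=\frac1{d-1}$. So $P_\ell(t)^2\leq t^2+\frac1{d-1}$ for all $\ell\geq1$.
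\end{proof}

We use the Frobenius norm and inner product on matrices. Let $\pi$ be a probability vector on $[n]$, let $b_w\in\RR^D$, and let $M_w\in\RR^{d^2}$ have norm at most $1$. Put $B=\sum_w\pi(w)b_wM_w^T$ and $\Gamma=\sum_w\pi(w)b_wb_w^T$. For any $D\times d^2$ matrix $V$ we have $\inner BV=\sum_w\pi(w)\inner{V^Tb_w}{M_w}$. Cauchy--Schwarz, followed by the choice $V=B$, gives
\begin{equation}\label{eq:cs}
\inner BV^2\leq\tr(V^T\Gamma V),\qquad\|B\|^2\leq\|\Gamma\|_{op}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tree}(iii)]
A constant estimator achieves $1/d$, so we may assume that $d$ is large in terms of $q$ and $\eps$. Regard $M_w=Y'_w(Y'_w)^T$ as a unit vector in $\RR^{d^2}$, so that $\inner{M_u}{M_v}=\inner{Y'_u}{Y'_v}^2$. Choose $L$ with $\|\vphi-1-\vphi_L\|_2\leq c_0$. Fix a depth $k$ and put $b_w=\int\Psi\,d\mu^w$. Define $B$ and $\Gamma$ as above, with $\pi=\pi_j$. By Lemma \ref{lem:embed} and both parts of Lemma \ref{lem:local},
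\begin{align*}
3c_0&\leq\EE\big[\vphi_L(X_u,X_v)\inner{M_u}{M_v}\big]+o(1)=\EE\big[\inner{b_u}{\Lambda b_v}\inner{M_u}{M_v}\big]+o(1)\\
&=\EE\inner B{\Lambda B}+o(1)\leq\EE\|\Gamma\|_{op}+o(1).
\end{align*}

On the tree $T^s$, let $\hat X$ be a sample from $\mu_k$, and let $\Omega=\EE[\Psi(X_r)\Psi(\hat X)^T]$. By Lemma \ref{lem:local}(a), the bounded matrices $b_ub_u^T$ and $b_vb_v^T$ are asymptotically independent, each with limiting mean $\Omega$. Hence $\EE\|\Gamma-\Omega\|^2\to0$, and $\|\Omega\|_{op}\geq3c_0$. The matrix $\Omega$ is invariant under conjugation by $\rho(O)$, so \eqref{eq:schur} gives $\|\Omega\|_{op}=\max_\ell\omega_\ell(\Omega)$. By Lemma \ref{lem:harm},
$$\EE\inner{\hat X}{X_r}^2\geq9c_0^2-\frac1{d-1}\geq c_0^2.\qedhere$$
\end{proof}

\subsection{Dimension-free accuracy in the graph}

The last proof used the true positions outside a neighborhood, which an observer of $G$ does not have. Instead we build a short list of embeddings that contains a version of $Y'$ for most rotations of the sphere. We then extract one partition from the list by an energy increment, as in the weak regularity lemma \cite{FK}.

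\begin{proof}[Proof of Theorem \ref{thm:graph}(iii)]
The trivial partition has overlap at least $1/d$, so again we may assume that $d$ is large in terms of $q$ and $\eps$. Put $q'=q(1+\eps/2)/(1+\eps)$ and $q''=q-q'$. Assign each edge of $G$ independently to $G'$ with probability $q'/q$, and to $G''$ otherwise. Then $G'$ is an instance of the model with $q'\kappa\geq1+\eps/2$. Let $c_0=c_0(q',\eps/2)$, and let $\delta$ be a small universal multiple of $c_0$. The constants in $O(\delta)$ below are universal.

For $a,a':[n]\to\RR^{d^2}$ define
$$\Phi(a,a')=\frac1{n^2}\sum_{u,v}\big(\vphi(X_u,X_v)-1\big)\inner{a_u}{a'_v},\qquad B(a)=\frac1n\sum_u\Psi(X_u)\,a_u^T,$$
where $L$ is chosen so that $\|\vphi-1-\vphi_L\|_2<\delta$. By the law of large numbers and \eqref{eq:cs}, with high probability
\begin{equation}\label{eq:typical}
\big|\Phi(a,a')-\inner{B(a)}{\Lambda B(a')}\big|\leq\delta\quad\text{and}\quad\|B(a)\|\leq2
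\end{equation}
for all $a,a'$ with values in the unit ball.

\medskip\noindent\emph{Step 1: the list.} Apply Lemmas \ref{lem:sim} and \ref{lem:embed} to $G'$. Fix the best value of the auxiliary randomness, and round each $Y'_w$ to a sufficiently fine net of $\Spd$, whose size $N$ does not depend on $n$. Taking $M_w=Y'_w(Y'_w)^T$ gives a deterministic map $\mathsf M$, defined on all graphs on $[n]$, with $\EE\,\Phi(\mathsf M(G'),\mathsf M(G'))\geq3c_0$ for large $n$. This variable is at most $\|\vphi\|_\infty$, so it is at least $2c_0$ with probability at least $c_0/\|\vphi\|_\infty$.

Cover the ball of radius $2$ in $\RR^{D\times d^2}$ by finitely many balls of radius $\delta$. By \eqref{eq:typical}, there are a deterministic matrix $B_n$ and a number $p_1>0$, the latter independent of $n$, such that
$$\|B_n\|\leq2,\qquad\inner{B_n}{\Lambda B_n}\geq2c_0-O(\delta),\qquad\PP\big(\|B(\mathsf M(G'))-B_n\|\leq\delta\big)\geq p_1.$$
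For $O\in\mathcal O(d)$, the pairs $(OX,G')$ and $(X,G')$ have the same law. So the last bound also holds with $\rho(O)B_n$ in place of $B_n$. Define
$$\cL=\{\mathsf M(\tilde G):\ \tilde G\text{ differs from }G'\text{ in at most }n^{2/3}\text{ pairs}\}.$$
This list has size $e^{o(n)}$. Call $O$ \emph{good} if some $M\in\cL$ satisfies $\|B(M)-\rho(O)B_n\|\leq2\delta$.

We claim that $O$ is good with probability $1-o(1)$, uniformly in $O$. Generate $G'$ from independent uniform variables $U_{uv}\in[0,1]$, joining $u$ and $v$ when $U_{uv}\leq q'\vphi(X_u,X_v)/n$. This is a product space with the $n$ coordinates $(X_u,(U_{uv})_{v<u})$. With high probability, the graph of all pairs with $U_{uv}\leq q'\|\vphi\|_\infty/n$ has maximal degree at most $\log n$. Let $E_O$ be the event that this degree bound holds and $\|B(\mathsf M(G'))-\rho(O)B_n\|\leq\delta$. Then $\PP(E_O)\geq p_1/2$ for large $n$.

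In a product of $n$ probability spaces, the Hamming distance to an event $E$ is at least $t$ with probability at most $e^{-t^2/n}/\PP(E)$ \cite[Proposition 2.1.1]{Tal}. So with high probability our sample obeys the degree bound and differs from a point of $E_O$ in at most $n^{0.6}$ coordinates. The graph $\tilde G$ of that point differs from $G'$ in at most $2n^{0.6}\log n$ pairs, so $\mathsf M(\tilde G)\in\cL$. Changing $n^{0.6}$ positions changes $B(\mathsf M(\tilde G))$ by $o(1)$. This proves the claim. By Fubini's theorem, with high probability the good $O$ have Haar measure at least $\frac12$.

\medskip\noindent\emph{Step 2: the partition.} We estimate $\Phi$ from the remaining edges by
$$\hat\Phi(a,a')=\frac1{q''n}\sum_{(u,v):\,uv\in G''}\inner{a_u}{a'_v}-\frac1{n^2}\sum_{u,v}\inner{a_u}{a'_v}.$$
Given $X$ and $G'$, the pairs outside $G'$ belong to $G''$ independently, with probabilities $(1+O(1/n))\,q''\vphi(X_u,X_v)/n$. With high probability $G'$ has $O(n)$ edges. On this event, Bernstein's inequality shows that for fixed $a,a'$ with values of norm at most $2$, the bound $|\hat\Phi(a,a')-\Phi(a,a')|\leq\delta$ fails with conditional probability $e^{-\Omega(n)}$.

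Write $\EE_\cP$ for averaging over the classes of $\cP$. Start from the trivial partition. As long as some $M\in\cL$ satisfies
$$\hat\Phi(M-\EE_\cP M,\,M)>c_0,$$
replace $\cP$ by its refinement $\cP'$ according to the values of $M$. Allow at most $R=\lceil4\|\vphi\|_\infty^2/c_0^2\rceil+1$ refinements, so that there are at most $N^R$ classes. The pairs $(\cP,M)$ that can be examined lie in a family of size $e^{o(n)}$ determined by $G'$. Hence with high probability all the estimates are accurate to within $\delta$.

On this event the limit $R$ is not reached. To see this, let $F(u,v)=\vphi(X_u,X_v)-1$, let $\EE_\cP$ act on its first variable, and put $\mathcal E(\cP)=n^{-2}\sum_{u,v}(\EE_\cP F)(u,v)^2\leq\|\vphi\|_\infty^2$. At a refinement we have $M=\EE_{\cP'}M$, and therefore
$$\frac{c_0}2\leq\Phi(M-\EE_\cP M,M)=\frac1{n^2}\sum_{u,v}(\EE_{\cP'}F-\EE_\cP F)(u,v)\inner{M_u}{M_v}\leq\sqrt{\mathcal E(\cP')-\mathcal E(\cP)}.$$
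So there are fewer than $R$ refinements, and the final partition satisfies
\begin{equation}\label{eq:stop}
\Phi(\EE_\cP M,M)\geq\Phi(M,M)-c_0-\delta\qquad\text{for all }M\in\cL.
\end{equation}

\medskip\noindent\emph{Step 3: the overlap.} Let $b_u$ be the average of $\Psi(X_w)$ over the class of $u$, and let $\Gamma=\frac1n\sum_ub_ub_u^T$. Note that $B(\EE_\cP M)=\frac1n\sum_ub_uM_u^T$. Take a good $O$ with its $M\in\cL$, and put $V_O=\rho(O)\Lambda B_n$. By \eqref{eq:typical} and \eqref{eq:stop},
$$\inner{B(\EE_\cP M)}{V_O}\geq\Phi(\EE_\cP M,M)-O(\delta)\geq\inner{B_n}{\Lambda B_n}-c_0-O(\delta)\geq c_0-O(\delta).$$
For small $\delta/c_0$, \eqref{eq:cs} gives $\tr(V_O^T\Gamma V_O)\geq c_0^2/2$. Integrating over $O$ and using \eqref{eq:schur},
$$\frac{c_0^2}4\leq\int\tr(V_O^T\Gamma V_O)\,dO\leq\|\Lambda B_n\|^2\max_\ell\omega_\ell(\Gamma)\leq4\max_\ell\omega_\ell(\Gamma).$$
Now $\Gamma$ is the mean of $\Psi(X_w)\Psi(X_{w'})^T$ when $w$ is a uniform vertex and $w'$ is uniform in its class. Lemma \ref{lem:harm} yields
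$$\ov(\cP)\geq\frac{c_0^4}{256}-\frac1{d-1}\geq\frac{c_0^4}{512}.\qedhere$$
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Contraction of entropy}

For a probability density $g$ on $\Spd$, write $\Ent(g)=\int g\log g\,d\sigma$. If $g$ is smooth and positive, write $J(g)=\int|\nabla g|^2/g\,d\sigma$ for its Fisher information.

\begin{lemma}\label{lem:sdpi}
For every kernel and every probability density $g$, we have $\Ent(A_\vphi g)\leq\bar\kappa\,\Ent(g)$.
\end{lemma}
\begin{proof}
The operator $A_\vphi$ commutes with the heat semigroup, and $\Ent(g)=\int_0^\infty J(e^{t\Delta}g)\,dt$. It is therefore enough to prove that $J(A_\vphi g)\leq\bar\kappa J(g)$ for smooth positive $g$.

Let $(X,Y)$ have density $\vphi$. Fix $y\in\Spd$ and a unit vector $w\perp y$. Let $O_t$ be the rotations generated by $x\mapsto\inner xyw-\inner xwy$. By invariance of the kernel, $A_\vphi g(O_ty)=\EE[g(O_tX)\,|\,Y=y]$. Differentiating at $t=0$,
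$$\inner{\nabla A_\vphi g(y)}w=\EE[\inner\zeta w\,|\,Y=y],\qquad\text{where}\quad\zeta=\inner XY\nabla g(X)-\inner{\nabla g(X)}YX.$$
Since $\zeta\perp Y$, this says that $\nabla A_\vphi g(Y)=\EE[\zeta\,|\,Y]$. By Cauchy--Schwarz,
$$J(A_\vphi g)=\EE\,\frac{|\EE[\zeta\,|\,Y]|^2}{\EE[g(X)\,|\,Y]}\leq\EE\,\frac{|\zeta|^2}{g(X)}.$$
Because $\nabla g(X)\perp X$, we have $|\zeta|^2=\tau^2|\nabla g(X)|^2+\inner{\nabla g(X)}Y^2$. The variable $\tau$ is independent of $X$. Given both, $Y-\tau X$ is uniform on the sphere of radius $\sqrt{1-\tau^2}$ in $X^\perp$. Hence
$$\EE\big[|\zeta|^2\,\big|\,X\big]=\Big(\kappa+\frac{1-\kappa}{d-1}\Big)|\nabla g(X)|^2=\bar\kappa\,|\nabla g(X)|^2.\qedhere$$
\end{proof}

\subsection{Absence of information}

\begin{proof}[Proof of Theorem \ref{thm:tree}(i)]
Condition on the tree and fix $k$. For a vertex $v$ of depth at most $k$, let $\mathbf X_v$ be the positions of its descendants in $T_k$. The subtrees of the children of $v$ are independent given $X_v$, so
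$$\mathrm I(X_v;\mathbf X_v)\leq\sum_{w\text{ child of }v}\mathrm I(X_v;\mathbf X_w).$$
If $w\in T_k$, the summand is at most $\log\|\vphi\|_\infty$. Otherwise, let $g$ be the density of $X_w$ given $\mathbf X_w$. Since $\vphi$ is symmetric, the density of $X_v$ given $\mathbf X_w$ is $A_\vphi g$. Lemma \ref{lem:sdpi} then gives $\mathrm I(X_v;\mathbf X_w)\leq\bar\kappa\,\mathrm I(X_w;\mathbf X_w)$. By induction,
$$\mathrm I(X_r;\mathbf X_r)\leq|T_k|\,\bar\kappa^{k-1}\log\|\vphi\|_\infty.$$
For all the trees in question $\EE|T_k|\leq\lceil q^k\rceil$. Since $q\bar\kappa<1$ and $\bar\kappa<1$, the expectation of the right side tends to zero. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}(i)]
Theorem \ref{thm:tree}(i) and the version of \eqref{eq:reduction} for $G$ give $\Delta_n\to0$.

Let $\cP$ be computed from $G$ and have at most $R$ classes. Put $N_u=X_uX_u^T-\mathrm{Id}/d$, so that $\inner{N_u}{N_v}=\inner{X_u}{X_v}^2-1/d$. For a class $V$, let $p_V=|V|/n$ and let $\bar N_V$ be the average of $N_u$ over $V$. Since $\|\bar N_V\|\leq1$,
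$$0\leq\ov(\cP)-\frac1d=\sum_Vp_V\|\bar N_V\|^2\leq\Big(R\sum_Vp_V^2\|\bar N_V\|^2\Big)^{1/2}.$$
The last sum equals $n^{-2}\sum_{u,v}\inner{N_u}{N_v}\mathbf 1\{u,v\text{ lie in the same class}\}$. For $u\neq v$, the inner product $\inner{N_u}{N_v}$ has mean zero under $\sigma\otimes\sigma$ and ranges over an interval of length one. Conditioning on $G$ shows that the expectation of the sum is at most $\Delta_n+1/n$, which tends to zero.
\end{proof}

\end{document}
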